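# A Three-Halves Law for Diffusions with Exogenous Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary diffusion in dimension $d$ is observed $n$ times with a small step $\Delta$, over the horizon $T=n\Delta$. At most a known fraction $\varepsilon$ of the data is replaced by outliers whose positions and values are arbitrary but independent of the process. For regular, exponentially mixing parametric models with an unknown drift parameter, and for $\Delta\le\max(\varepsilon,T^{-1/2})$, we prove that the minimax error is of order $T^{-1/2}+\varepsilon^{3/2}$. This order is exact for $d\ge2$. For $d=1$, the second term of the upper bound carries a factor $\log^{5/2}(1/\varepsilon)$. The bias of order $\varepsilon$, unavoidable for independent data, can therefore be avoided for diffusions. When the drift is linear in the parameter, the diffusion coefficient is known and $n\Delta^4\to0$, fully efficient estimation is possible if and only if $\varepsilon=o(T^{-1/3})$, again up to a logarithmic factor for $d=1$.

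**MSC:** 60J60, 62C20, 62F35, 62M05

**Keywords:** Diffusion processes, Martingale estimating functions, Minimax bias, Patchy outliers, Replacement outliers.

## 1 Introduction

This paper asks how much accuracy a fraction $\varepsilon$ of replacement outliers must cost when a diffusion is observed frequently. For independent data in a regular model, the cost is of order $\varepsilon$; see Huber (1964), Donoho and Liu (1988) and Chen et al. (2018). Infinitesimal robustness, introduced by Hampel (1974), controls the slope of this linear law. Künsch (1984) and Martin and Yohai (1986) extend the approach to time series.

For diffusions, Yoshida (1988) treats continuous observation. La Vecchia and Trojani (2010) treat discrete observation. They derive optimal bounded-influence estimators within the class of conditionally unbiased M-estimators, and test them against replacement outliers. Later proposals use divergences; see Lee and Song (2013), Song (2017), Nakagawa and Shimizu (2026) and, in several dimensions, Barick (2026). Eguchi and Masuda (2025) estimate volatility under jumps and finitely many spikes, and Lecestre (2023) estimates the invariant law under contamination. As far as we know, the best accuracy attainable by an unrestricted estimator has not been determined, and no worst-case bias of smaller order than $\varepsilon$ has been obtained.

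We show that, for regular and exponentially mixing diffusions sampled often enough, the correct exponent is $3/2$. Our bounds match up to constants for $d\ge2$ and up to a logarithmic factor for $d=1$. The outliers must be *exogenous*, that is, independent of the clean process, as they are in Huber's model. Otherwise they are arbitrary. They may form patches of any length and imitate another diffusion. This separates our problem from those in which the law of the outliers is restricted (Diakonikolas et al., 2026) or their positions are drawn independently (Chen et al., 2021).

The exponent has a simple explanation. An exogenous outlier does not know where the path is, so a switch between true and false data usually appears as a jump. To hide a switch, the contamination must erase the path for a time of order one, which it can afford once every $1/\varepsilon$ time units. The sample then behaves like a collection of batches of length $L\approx1/\varepsilon$, each wholly true or wholly false. For independent batches given in advance, Qiao and Valiant (2018) found the error $\varepsilon/\sqrt L$.

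In our problem no batches are given, switches can occur at all time scales, and successive stretches are dependent. The upper bound uses a martingale estimating function with a second centering, weighted by continuity checks on a dyadic tree. The lower bound applies Huber's two-point construction recursively, each stage removing the discrepancy that dependence leaves after the previous one. We also borrow classical devices: Le Cam's one-step estimator, Bernstein's blocking, and the dyadic tolerances of Kolmogorov's continuity criterion.

Section 2 gives the setting and the main theorem. Section 3 constructs the estimator and states the two bounds. Section 4 verifies the assumptions for linearly parametrized drifts and derives the efficiency threshold. Section 5 concludes, and the Appendix contains the proofs.

## 2 Minimax Robustness for Diffusions

Let $X$ be a stationary Markov solution, on an open set $\mathcal S\subset\mathbb R^d$, of
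$$dX(t)=\alpha(X(t),\theta)\,dt+\sigma(X(t),\theta)\,dW(t).\tag{2.1}$$
The parameter set $\Theta\subset\mathbb R^p$ is compact and convex, with nonempty interior. Write $\mu_\theta$ for the invariant law, $P^t_\theta(x,\cdot)$ for the transition law, and $X_i=X(i\Delta)$ for $0\le i<n$. The Euclidean norm of a vector or matrix is $|\cdot|$, the total variation norm is $\|\cdot\|$, and a dot denotes differentiation in the parameter.

### 2.1 Setting

**Assumption 1** *There is $K\ge1$ such that, for all $\theta\in\Theta$ and $t,z>0$:*

*(I.) $\mu_\theta$ has a Lebesgue density bounded by $K$.*

*(II.) $P_\theta(|X(t)-X(0)|>z)\le K\exp(-z^2/(Kt))$.*

*(III.) $\int\|P_\theta^t(x,\cdot)-\mu_\theta\|\,\mu_\theta(dx)\le\beta(t):=Ke^{-t/K}$.*

By (III.) and the Markov property, the joint law of two stretches of the path separated by time $t$ is within $\beta(t)$ of the product of their laws.

**Definition 2** *(I.) An exogenous $\varepsilon$-contamination is a random sequence $(H_i,\xi_i)_{0\le i<n}$ in $\{0,1\}\times\mathcal S$, independent of $X$, with $H_i=0$ for at most $\varepsilon n$ indices. These indices are the outliers. The data are*
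$$Y_i=H_iX_i+(1-H_i)\xi_i.$$
*(II.) The minimax risk is $R(n,\Delta,\varepsilon)=\inf_{\hat\theta}\sup E|\hat\theta(Y)-\theta|$, where the supremum is over $\theta\in\Theta$ and all exogenous $\varepsilon$-contaminations.*

This is the replacement model (4.1) of La Vecchia and Trojani (2010), with $(H,\xi)$ independent of $X$. Additive outliers, for which $\xi_i$ depends on $X_i$, are excluded.

### 2.2 Doubly Centered Estimating Functions

**Definition 3** *A function $\psi:\mathcal S^2\times\Theta\to\mathbb R^p$ is doubly centered at lag $h$ if, for all $x,y,\theta$,*
$$\int\psi(x,z;\theta)P_\theta^h(x,dz)=0,\qquad\int\psi(z,y;\theta)\mu_\theta(dz)=0.\tag{2.2}$$

The first identity is conditional unbiasedness. The second gives mean zero to a transition from a clean observation to an exogenous outlier.

**Assumption 4** *After increasing $K$ if necessary:*

*(I.) There is $h_0\in(0,1/2]$ such that every lag $h\in[h_0,2h_0]$ has a doubly centered $\psi$ with the following properties. Both $\psi$ and $\dot\psi$ are bounded by $K$, and $\dot\psi$ is $K$-Lipschitz in the parameter. With $D(\theta)=E_\theta\dot\psi(X(0),X(h);\theta)$, for all $\theta,\vartheta\in\Theta$,*
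$$|D(\theta)^{-1}|\le K,\qquad|E_\theta\psi(X(0),X(h);\vartheta)|\ge|\theta-\vartheta|/K.$$

*(II.) $\Theta$ contains a nondegenerate line segment $\theta(s)$, $0\le s\le1$, along which the law of $(X(u))_{0\le u\le t}$ is differentiable in total variation for every $t$, with a $K(1+t)$-Lipschitz derivative.*

Condition (I.) is used for the upper bound. Condition (II.), used for the lower bound, expresses that some direction in $\Theta$ changes only the drift. Section 4 derives both from explicit conditions on the model.

### 2.3 The Three-Halves Law

Put $\lambda(x)=\log^{5/2}(e+x)$ if $d=1$, and $\lambda(x)=1$ if $d\ge2$.

**Theorem 5** *Under Assumptions 1 and 4, there are $c,C>0$ such that, for $T\ge1$, $\Delta\le h_0$ and $0<\varepsilon\le1/2$,*
$$c\big(T^{-1/2}+\varepsilon^{3/2}\big)\le R(n,\Delta,\varepsilon)\le C\Big(T^{-1/2}+\varepsilon\sqrt{\varepsilon+\Delta}\;\lambda\big(\tfrac1{\varepsilon+\Delta}\big)\Big).$$
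*If also $\Delta\le\max(\varepsilon,T^{-1/2})$, the upper bound can be replaced by $C(T^{-1/2}+\varepsilon^{3/2}\lambda(1/\varepsilon))$.*

The last condition holds for every $\varepsilon$ when $n\Delta^3\le1$, which covers the usual high-frequency designs.

**Remark 6** Functionals of the two-dimensional marginal, which include conditionally unbiased M-estimators, cannot escape the linear law. Take $d=1$, so that $X$ is reversible. Let $Q_0,Q_1$ be the laws of $(X_0,X_1)$ at two points of the segment at distance $c\varepsilon$. By (A.9) below, $t=\|Q_0-Q_1\|/2\le\varepsilon$ if $c$ is small, uniformly in $\Delta\le1$.

Under hypothesis $a\in\{0,1\}$, replace a stretch of relative length $t/(1+t)$ by independent runs $u,v,u,v,\dots$ of length about $\sqrt n$. Draw $(u,v)$ from the symmetric law $(Q_{1-a}-Q_a)^+/t$. As $n\to\infty$, the empirical law of consecutive pairs tends to $(Q_0\vee Q_1)/(1+t)$ under both hypotheses. Any estimator whose limit is determined by this law has maximal asymptotic bias at least $c\varepsilon/2$, however small $\Delta$ is.

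## 3 Robust Estimators with Continuity Checks

The tuning constants are $\gamma\in(0,1/8]$, a large number $A$, and a window length $L=2^J$ with $L\Delta\le h_0$. Set $q=\lceil h_0/(L\Delta)\rceil$ and $h=qL\Delta\in[h_0,2h_0]$. Let $\psi$ be the function in Assumption 4 for this lag.

### 3.1 Windows, Blocks and Links

The *window* starting at index $i$ consists of the observations
$$y(t)=Y_{i+qLt},\qquad t\in\{0,1/L,2/L,\dots,L\}.$$
Integer positions are used for estimation, through $\psi_t(\cdot)=\psi(y(t),y(t+1);\cdot)$. The other positions only serve to check continuity.

Put $a_J=1$. For $0\le j<J$, put $a_j=J$ if $d=1$ and $a_j=(L/2^j)^{1/8}$ if $d\ge2$. Let $m_j$ be the smallest number of the form $2^k$, $k\in\mathbb Z$, with $m_j\ge2^ja_j/L$. Define
$$k_j=2^j/m_j,\qquad\delta_j=\sqrt{Am_ja_j},\qquad\tau_j=\sqrt{A2^ja_j},\qquad G=\lceil AJ\rceil.$$
Then $k_j$ is an integer, $k_j\le L/a_j$, and $\sum_j1/a_j$ is bounded by an absolute constant.

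A *step* of level $j$ is an interval of length $m_j$ between two positions. It is *accepted* if, for at least one integer $r\ge0$ with $2^r\le m_jL$, all increments of $y$ over its subdivision into $2^r$ equal parts have norm at most $\delta_j2^{-r/4}$.

A *block* of level $j\in\{0,\dots,J\}$ is a set $\{v,\dots,v+2^j-1\}\subset\{0,\dots,L-1\}$ with $v$ a multiple of $2^j$. We call $v$ its *anchor*. If $v/2^j$ is even, the block is *linked* by convention. If $v/2^j$ is odd, the parent block has anchor $v-2^j$. The block is then *linked* when the $k_j$ steps of level $j$ that partition $[v-2^j,v]$ are all accepted.

### 3.2 Algorithm

1. Let $n_1=\lceil\gamma n\rceil$. Choose a measurable pilot $\tilde\theta\in\Theta$ minimizing the norm of the average of $\psi(Y_i,Y_{i+qL};\cdot)$ over $0\le i<n_1-qL$.

2. In each window with $2n_1\le i<n-qL^2$, define weights $w_0,\dots,w_{L-1}\in\{0,1\}$ recursively. Set $w_t=1$ exactly when every block containing $t$ is linked and, with $j$ its level and $v$ its anchor, satisfies
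$$\Big|\sum_{u=v}^{s-1}w_u\psi_u(\tilde\theta)\Big|\le\tau_j\quad\text{for all integers }s\text{ with }v<s\le t-G.\tag{3.1}$$

3. Let $\langle\cdot\rangle$ denote the average over these windows. Keeping the weights fixed, put $\Psi(\cdot)=L^{-1}\langle\sum_tw_t\psi_t(\cdot)\rangle$.

4. If $\dot\Psi(\tilde\theta)$ has an inverse of norm at most $2K$, let $\hat\theta$ be the projection on $\Theta$ of $\tilde\theta-\dot\Psi(\tilde\theta)^{-1}\Psi(\tilde\theta)$. Otherwise let $\hat\theta=\tilde\theta$.

**Proposition 7** *Let Assumptions 1 and 4 (I.) hold. For each $\gamma$ and each sufficiently large $A$, there are $c,C,L_0>0$ such that, whenever $L_0\le L\le c\min(1/\varepsilon,1/\Delta,\sqrt T)$,*
$$E|\hat\theta-\theta|\le C\big(T^{-1/2}+\varepsilon L^{-1/2}\lambda(L)\big)$$
*for all $\theta\in\Theta$ and all exogenous $\varepsilon$-contaminations.*

### 3.3 Indistinguishable Contaminations

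**Proposition 8** *Let Assumptions 1 (III.) and 4 (II.) hold. There are $c,C>0$ with the following property. If $\Delta\le1$, $0<\varepsilon\le1/2$ and $|s_1-s_0|\le c\varepsilon^{3/2}$, there are exogenous $\varepsilon$-contaminations under $\theta(s_0)$ and $\theta(s_1)$ for which the two laws of $Y$ differ by at most $C/(T\varepsilon^2)$ in total variation.*

## 4 Applications

### 4.1 Drifts Linear in the Parameter

**Assumption 9** *The coefficient $\sigma(x)$ is invertible and free of $\theta$, and $\alpha(x,\theta)=\alpha_0(x)+\sigma(x)b(x)\theta$. The functions $\alpha_0,\sigma,b$ are locally Lipschitz, and the solution stays in $\mathcal S$ from every starting point. Moreover, with bounds uniform in $\theta$:*

*(I.) $\mu_\theta$ has a positive density $\pi_\theta$, of class $C^2$ in $\theta$, and $\int(|\dot\pi_\theta|^2/\pi_\theta+|\ddot\pi_\theta|)\,dx$ is bounded.*

*(II.) $\int|b|^\kappa d\mu_\theta$ is bounded for some $\kappa>2$, and $P^s_\theta|b|^2(x)$ is bounded for $s\le1$ and $x$ in any compact subset of $\mathcal S$.*

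*(III.) The Fisher information $I(\theta)=\int b'b\,d\mu_\theta$ is nonsingular.*

Let $S_t=\int_0^tb(X(s))'dW(s)$ be the continuous-time score.

**Proposition 10** *Assumptions 1 and 9 imply Assumption 4, with (II.) valid on every segment. For each $\eta>0$, one can choose $h_0$ and $\psi$ so that, for all $\theta$ and $h\in[h_0,2h_0]$,*
$$E_\theta\big|hD(\theta)^{-1}\psi(X(0),X(h);\theta)+I(\theta)^{-1}S_h\big|^2\le\eta^2h.\tag{4.1}$$

### 4.2 The Threshold for Full Efficiency

Let $\Delta$ and $\varepsilon$ depend on $n$. Call an estimator sequence *fully efficient* if
$$\sqrt T(\hat\theta-\theta_n)\Rightarrow N(0,I(\theta)^{-1})$$
whenever the true values $\theta_n$ converge to an interior point $\theta$, under every sequence of exogenous $\varepsilon$-contaminations. This is the efficient limit for a clean, continuously observed path.

**Theorem 11** *Let Assumptions 1 and 9 hold, with $T\to\infty$ and $n\Delta^4\to0$.*

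*(I.) A fully efficient estimator exists if $\varepsilon T^{1/3}\lambda(T)\to0$.*

*(II.) None exists unless $\varepsilon T^{1/3}\to0$.*

A bias linear in $\varepsilon$ would put the threshold at $T^{-1/2}$.

### 4.3 Examples

Assumptions 1 and 9 hold for the following models. The first two are the examples of La Vecchia and Trojani (2010), here with a known diffusion coefficient.

- The trigonometric diffusion $dX=-\theta\tan X\,dt+dW$, with $\Theta\subset(1/2,\infty)$. Here $\pi_\theta\propto\cos^{2\theta}x$.
- The centered Jacobi diffusion $dX=-\theta X\,dt+\sigma\sqrt{Z^2-X^2}\,dW$, with $\Theta\subset(\sigma^2,\infty)$. Here $\pi_\theta\propto(Z^2-x^2)^{\theta/\sigma^2-1}$.
- The process $dX=-\theta X\,dt+dW$ in $\mathbb R^d$, where every matrix $\theta\in\Theta$ has eigenvalues with positive real parts. It need not be reversible.

The Gaussian transition law settles the third case. In the first two, the conditions on the invariant law follow from its formula. The generators have eigenvalues $-\rho_k$, with $\rho_k=k(\theta+k/2)$ (Kessler and Sørensen, 1999) and $\rho_k=k\theta+\sigma^2k(k-1)/2$. The integral in Assumption 1 (III.) is at most $\min\{2,(\sum_{k\ge1}e^{-2\rho_kt})^{1/2}\}$.

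By reversibility, $X(t)-X(0)$ is half the difference of a forward and a backward martingale (Lyons and Zheng, 1988). Both have quadratic variation $O(t)$, which gives Assumption 1 (II.). Finally, $|b|^2$ is a sum of two nonnegative, monotone, integrable functions. If $f$ is the increasing one, then $P_\theta^sf$ is increasing, so $P_\theta^sf(x)\le\int f\,d\mu_\theta/\mu_\theta([x,\infty))$. The decreasing one is treated symmetrically.

## 5 Conclusions

Under the stated regularity and sampling conditions, exogenous replacement outliers produce a minimax bias with exponent $3/2$. The gain comes from path continuity over times of order $1/\varepsilon$, which the two-dimensional marginal does not record. We have not removed the logarithmic gap in dimension one. The estimator needs an upper bound on the outlier fraction, and its constants are not optimized. Our risk concerns the whole parameter vector, so we make no claim about the faster rates possible for volatility parameters alone.

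## APPENDIX A: Proofs

### Appendix A.1. Proof of Proposition 7

*Preliminaries.* By conditioning, take the positions and values of the outliers to be deterministic. Let $A\ge40K^2/h_0$. Constants $C_0$ depend only on $d,p,K,h_0$, while constants $C$ may also depend on $A,\gamma,\Theta$. For $c$ small and $L_0$ large, the number $N$ of windows is at least $n/2$. Therefore:
$$\text{any fixed position is an outlier in at most a fraction }2\varepsilon\text{ of the windows.}\tag{A.1}$$

If each window carries a function $V$ of its own stretch of path, with $|V|\le2KL$, then
$$E|\langle V-EV\rangle|^2\le C_0\frac LT\big(1+\langle E|V|^2\rangle\big).\tag{A.2}$$
To see this, apply Cauchy–Schwarz to pairs of windows whose starting indices differ by at most $2qL^2$. If the difference lies in $((k+1)qL^2,(k+2)qL^2]$ with $k\ge1$, the covariance is at most $C_0L^2\beta(kLh)$. These bounds have a bounded sum over $k$, and $qL^2/N\le2L/T$.

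In parts (I.)–(III.), replace $\tilde\theta$ by a fixed $\vartheta$ with $|\vartheta-\theta|\le L^{-1/2}$. Let $x(t)$ be the clean value at position $t$, and $\mathcal F_t$ the history of $X$ up to that position. The weight $w_t$ is $\mathcal F_t$-measurable, and the variables $\psi_t^0=\psi(x(t),x(t+1);\theta)$ are martingale differences.

*(I.) Acceptance of a step.* Call a step *mixed* if exactly one of its endpoints is an outlier. Each of its subdivisions then contains a deterministic pair of neighbors, one clean and one outlying. By Assumption 1 (I.),
$$P(\text{a given mixed step of level }j\text{ is accepted})\le C_0\sum_{r\ge0}(\delta_j2^{-r/4})^d\le C_0\delta_j^d.\tag{A.3}$$
If instead the $r$-th subdivision has only clean points, Assumption 1 (II.) bounds the probability of rejection by
$$p_{j,r}=K2^r\exp(-40a_j2^{r/2}).$$

*(II.) Most weights equal one.* We claim that, for each $t$,
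$$\langle P(w_t=0)\rangle\le C_0(A^{-1}+\varepsilon L+L^{-1}).\tag{A.4}$$

Fix a step of level $j$. Its finest subdivision has $2^{r_j}=m_jL\in[2^j,L^2]$ parts. Since $a_j2^{j/2}\ge J/8$, we have $p_{j,r_j}\le KL^{-3}$. In a window where both endpoints are clean, use the deepest clean subdivision $r$. If $r<r_j$, one of the $2^r$ points added at the next depth is an outlier. By (A.1), the average rejection probability is at most
$$4\varepsilon+2\varepsilon\sum_r2^rp_{j,r}+KL^{-3}\le C_0(\varepsilon+L^{-3}).$$
The links needed for $w_t$ contain at most $\sum_jk_j\le C_0L$ steps. Their contribution therefore satisfies (A.4).

Now fix a block of level $j$, and let $\nu$ count the outliers among the $2^j+1$ integer positions that it uses. A partial sum in (3.1) differs from the martingale $\sum w_u\psi_u^0$ by at most
$$K2^jL^{-1/2}+4K\nu\le\tau_j/3+4K\nu.$$
By Doob's inequality, the martingale exceeds $\tau_j/3$ in norm with probability at most $9K^2/(Aa_j)$. By (A.1) and Markov's inequality, $4K\nu>\tau_j/3$ in at most a fraction $C_0\varepsilon2^{j/2}$ of the windows. Summing over $j$ proves (A.4).

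*(III.) Bias of a window.* Put $Z=\sum_tw_t\psi_t(\theta)$. We prove
$$|Z|\le C\sqrt L,\qquad\langle|EZ|\rangle\le C\varepsilon\sqrt L\,\lambda(L).\tag{A.5}$$

In a block $B$ of level $j$, apply (3.1) at the last index of weight one, if there is any. At most $G+1$ further terms contribute to the sum. Changing $\vartheta$ to $\theta$ costs at most $\tau_j/3$. Hence
$$\Big|\sum_{t\in B}w_t\psi_t(\theta)\Big|\le C(\tau_j+G)\,\mathbf 1\{B\text{ is linked}\}.\tag{A.6}$$
The case $j=J$ gives the first part of (A.5).

Call a block *false* if its anchor is an outlier. The maximal false blocks are deterministic and disjoint. If one has level $j<J$, its parent has a clean anchor, so its link contains a mixed step. By (A.3) and (A.6), it contributes at most $C(\tau_j+G)\delta_j^d$ to $|EZ|$. By (A.1), a window has on average at most $2\varepsilon L2^{-j}$ false blocks of level $j$. The maximal false blocks thus contribute on average at most
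$$C\varepsilon\sqrt L+C\varepsilon L\Sigma_1,\qquad\Sigma_1=\sum_{j<J}2^{-j}(\tau_j+G)\delta_j^d.$$

Next let $t$ lie in no false block. Then $t$ is clean, as is the anchor of every block containing it. If $t+1$ is clean, $E[w_t\psi_t(\theta)]=0$. If $t+1$ is an outlier, then $\psi_t(\theta)=f(x(t))$ for a deterministic $f$ with $|f|\le K$. The second centering in (2.2) gives $\int f\,d\mu_\theta=0$.

To use this, we approximate $w_t$ by a variable known $G$ positions earlier. The conditions (3.1) are $\mathcal F_{t-G}$-measurable, and so are the links of blocks with anchor at most $t-G$. Replace every other nontrivial link indicator in $w_t$ by a constant: one if all endpoints of its steps are clean, and zero otherwise. In the latter case the link contains a mixed step, because its anchor is clean. Each replacement therefore changes the indicator with probability at most $C_0\delta_j^d+\min(1,k_jp_{j,0})$.

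The resulting variable $\bar w_t$ is $\mathcal F_{t-G}$-measurable, and is constant if $t<G$. Thus
$$|E[\bar w_tf(x(t))]|\le K\beta(Gh)\le C/L.$$
A replacement at level $j$ is needed for at most $LG2^{-j}$ values of $t$, and these values are the same in every window. Apply (A.1) to position $t+1$. The indices outside false blocks contribute on average at most
$$C\varepsilon L(L^{-1}+\Sigma_1+\Sigma_2),\qquad\Sigma_2=\sum_{j<J}G2^{-j}\min(1,k_jp_{j,0}).$$

It remains to bound the two sums. If $d=1$, then $\delta_j\le CJ2^{j/2}L^{-1/2}$, so
$$\Sigma_1\le CL^{-1/2}\sum_{j<J}\big(J^{3/2}+J^22^{-j/2}\big)\le CL^{-1/2}J^{5/2}.$$
If $d\ge2$, put $u_j=2^j/L$. Then $\delta_j^d\le Cu_j^{3/4}$ and $\tau_j=\sqrt{AL}\,u_j^{7/16}\ge L^{1/16}\ge G/C$, so
$$\Sigma_1\le CL^{-1/2}\sum_ju_j^{3/16}\le CL^{-1/2}.$$
If $d=1$ or $2^j\le L^{3/4}$, then $a_j\ge\min(J,L^{1/32})$, which gives $k_jp_{j,0}\le C/L$. The remaining levels contribute at most $2GL^{-3/4}$ to $\Sigma_2$. Hence $\Sigma_2\le CL^{-1/2}$, and (A.5) follows.

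*(IV.) The pilot.* This part needs only that $T$ is large, $\varepsilon$ is small, and $h\in[h_0,2h_0]$ is a multiple of $\Delta$. Let $\Phi$ be the average in Step 1 of the algorithm. Outliers change $\Phi$ and $\dot\Phi$ by at most $C\varepsilon$. By mixing, their clean versions have variance at most $C/T$ at each parameter value.

Chebyshev's inequality on a fixed finite net, together with the Lipschitz condition, shows that outside an event of probability $C/T$,
$$\sup_\vartheta|\dot\Phi(\vartheta)-E_\theta\dot\psi(X(0),X(h);\vartheta)|\le1/(2K).$$
Integrating along segments and using Assumption 4 (I.) gives $|\Phi(\vartheta)-\Phi(\theta)|\ge|\vartheta-\theta|/(2K)$. Since $|\Phi(\tilde\theta)|\le|\Phi(\theta)|$, outside the same event
$$|\tilde\theta-\theta|\le4K|\Phi(\theta)|\le C(\varepsilon+U),\qquad EU^2\le C/T.\tag{A.7}$$
In particular, $E|\tilde\theta-\theta|^2\le C(\varepsilon^2+1/T)$. Under the conditions of the proposition, also $P(|\tilde\theta-\theta|>L^{-1/2})\le CL/T$.

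*(V.) Conclusion.* At a cost $\beta(\gamma T)$ in total variation, we may treat the pilot as independent of all the windows. Condition on $\tilde\theta=\vartheta$, with $|\vartheta-\theta|\le L^{-1/2}$. By (A.2) and (A.5),
$$E|\Psi(\theta)|\le C\big(T^{-1/2}+\varepsilon L^{-1/2}\lambda(L)\big).$$
By (A.1), (A.2) and (A.4),
$$|E\dot\Psi(\vartheta)-D(\theta)|\le C_0(A^{-1}+\varepsilon L+L^{-1/2}),\qquad E|\dot\Psi(\vartheta)-E\dot\Psi(\vartheta)|^2\le C_0L/T.\tag{A.8}$$
Choose $A,c,L_0$ so that the first bound is at most $1/(4K)$. Then $|\dot\Psi(\vartheta)^{-1}|\le2K$ except with probability $CL/T$. When this holds, Taylor's formula gives
$$|\hat\theta-\theta|\le2K|\Psi(\theta)|+2K^2|\vartheta-\theta|^2.$$
Take expectations, using (A.7), the boundedness of $\Theta$, $L/T\le T^{-1/2}$ and $\varepsilon^2\le\varepsilon/L$. $\square$

### Appendix A.2. Proof of Proposition 8

*Preliminaries.* We use Landau's inequality. If a Banach-valued function $f$ on $[0,1]$ has norm at most $a$ and a $b$-Lipschitz derivative, with $0<a\le b$, then
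$$\|f'\|\le5\sqrt{ab}.\tag{A.9}$$
Indeed, Taylor's formula gives $\|f'\|\le2a/u+bu/2$ for $u\le1/2$, and we take $u=\frac12\sqrt{a/b}$.

Group the indices into *cells* of $\lceil1/\Delta\rceil$ observations. Each cell lasts between one and two time units. Choose an integer $M$ with $\beta(M)\le1/100$, so that
$$\beta((k+1)M)\le\beta_k:=100^{-k-1}.$$
Put $\ell=\lceil16M/\varepsilon\rceil$. In this proof, a level-$k$ block consists of $\ell_k=2^k\ell$ cells. Let $\Pi_k(s)$ be its clean law under $\theta(s)$. Let $N_k$ be the operation that *blanks* its last $(k+1)M$ cells, overwriting them with a fixed point of $\mathcal S$.

By Assumption 4 (II.), $\Pi_k'$ is $C\ell_k$-Lipschitz, and (A.9) gives $\|\Pi_k'\|\le C\sqrt{\ell_k}$. Define
$$E_k(s)=(N_k\otimes N_k)\big(\Pi_{k+1}(s)-\Pi_k(s)\otimes\Pi_k(s)\big).$$
Mixing gives $\|E_k\|\le\beta_k$, and the product rule shows that $E_k'$ is $C\ell_k$-Lipschitz. By (A.9), $\|E_k'\|\le C\sqrt{\beta_k\ell_k}$.

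Put $z=\varepsilon/4$. Since $\ell\le C/\varepsilon$ and $|s_1-s_0|\le c\varepsilon^{3/2}$, a small enough $c$ ensures, for all $k$,
$$\|\Pi_0(s_0)-\Pi_0(s_1)\|\le2z,\qquad\|E_k(s_0)-E_k(s_1)\|\le2z\,2^{k/2}\sqrt{\beta_k}.\tag{A.10}$$

*(I.) Recursive construction.* For $a\in\{0,1\}$, we define a random overwriting rule $O_k^a$ on level-$k$ blocks, and identify it with its Markov kernel. First put
$$\tilde O_0^a=N_0,\qquad\tilde O_k^a=N_k(O_{k-1}^a\otimes O_{k-1}^a),$$
$$F_k^a=\tilde O_k^a\Pi_k(s_a),\qquad t_k=\tfrac12\|F_k^0-F_k^1\|.$$
The rule $O_k^a$ applies $\tilde O_k^a$. Then, with probability $t_k/(1+t_k)$, it replaces the entire block by an independent draw from $(F_k^{1-a}-F_k^a)^+/t_k$. All these choices are independent of $X$, and
$$O_k^0\Pi_k(s_0)=\frac{F_k^0\vee F_k^1}{1+t_k}=O_k^1\Pi_k(s_1).\tag{A.11}$$

*(II.) Replacement probabilities.* Let $\kappa_k=\sup_x\|O_k^0(x,\cdot)-O_k^1(x,\cdot)\|$ and $\kappa_{-1}=0$. The two rules use the same blanks and the same replacement probabilities, so
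$$\kappa_k\le2\kappa_{k-1}+2t_k.$$
The output of $O_k^a$ does not depend on the input cells blanked by $N_k$. Therefore
$$F_{k+1}^a=N_{k+1}\Big[(O_k^a\Pi_k(s_a))^{\otimes2}+(O_k^a\otimes O_k^a)E_k(s_a)\Big].$$
By (A.11), the first term does not depend on $a$. Using (A.10), we obtain $t_0\le z$ and
$$t_{k+1}\le\kappa_k\beta_k+z2^{k/2}\sqrt{\beta_k}.$$
If $t_i\le z4^{-i}$ for $i\le k$, then $\kappa_k\le3z2^k$, and $t_{k+1}\le(0.03+0.1)z4^{-k}$. By induction, $t_k\le z4^{-k}$ for all $k$.

*(III.) Number of outliers.* Take $k$ so large that one block covers the sample. Apply $O_k^a$ and keep the first $n$ observations. By (A.11), the two laws coincide.

Blanks lie at the ends of blocks, so they occupy at most the fraction
$$\sum_k(k+1)M/\ell_k=4M/\ell\le\varepsilon/4$$
of the sample. The replaced fraction is bounded by a sum of independent replacement indicators, each weighted by the share of the sample in its block. This sum has mean at most $\sum_kt_k\le\varepsilon/3$ and variance at most $\sum_k2t_k\ell_k/T\le C/T$.

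By Chebyshev's inequality, more than $\varepsilon n$ observations are overwritten with probability at most $C/(T\varepsilon^2)$. On that event, which is independent of $X$, leave the sample clean instead. This gives the required contaminations. $\square$

### Appendix A.3. Proof of Theorem 5

*(I.) Lower bound.* If two admissible laws of $Y$ are within distance $1$ in total variation norm, every estimator has risk at least one quarter of the distance between their parameters under one of them. By (A.9), the clean law has derivative at most $C\sqrt T$ along the segment. This gives $R\ge cT^{-1/2}$. If $T\varepsilon^2$ exceeds a large constant, Proposition 8 gives $R\ge c\varepsilon^{3/2}$. Otherwise $\varepsilon^{3/2}\le CT^{-1/2}$.

*(II.) Upper bound.* Take the largest $L$ allowed by Proposition 7. Either $L$ is of order $1/(\varepsilon+\Delta)$, or $\varepsilon\le T^{-1/2}$. The bound follows in both cases.

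If no $L$ is allowed, one of $T^{-1/2},\varepsilon,\Delta$ is bounded below. The claimed bound is then at least of order $T^{-1/2}+\varepsilon$. By (A.7), the pilot with lag $\lceil h_0/\Delta\rceil\Delta$ attains it when $T$ is large and $\varepsilon$ is small. In the remaining cases any estimator with values in $\Theta$ does.

The last assertion is immediate for $\Delta\le\varepsilon$. For $\varepsilon<\Delta\le T^{-1/2}$, the second term of the upper bound is $O(T^{-1/2})$. $\square$

### Appendix A.4. Proof of Proposition 10

*(I.) Smoothness.* Given $X(0)=x$, Girsanov's theorem provides path densities $\mathcal L_\theta$ on $[0,t]$ whose logarithms are quadratic in $\theta$. They satisfy
$$\dot{\mathcal L}_\theta=\mathcal L_\theta S_t,\qquad\ddot{\mathcal L}_\theta=\mathcal L_\theta\Big(S_tS_t'-\int_0^tb'b\,ds\Big).$$
Under stationarity, $E|S_t|^2\le Ct$. By Assumption 9 (I.) and Cauchy–Schwarz, the second derivative of $\pi_\theta\mathcal L_\theta$ has $L^1$ norm at most $C(1+t)$. This proves Assumption 4 (II.).

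In the same way, $\mu_\theta$ and $P_\theta^h(x,\cdot)$ have bounded Lipschitz derivatives in total variation, uniformly for $h\le1$ and $x$ in a compact set. The family $\{\mu_\theta\}$ is therefore tight. By the moment bound, $I$ is continuous, hence uniformly nonsingular.

*(II.) Construction.* Choose a compact $\mathcal C\subset\mathcal S$ with $\sup_\theta\mu_\theta(\mathcal C^c)$ small. Then $I_{\mathcal C}(\theta)=\int_{\mathcal C}b'b\,d\mu_\theta$ is uniformly close to $I(\theta)$. For $f$ bounded on $\mathcal C\times\mathcal S$ and a parameter value $\vartheta$, put
$$f^\circ(x,y)=f(x,y)-\frac1{\mu_\vartheta(\mathcal C)}\int_{\mathcal C}f(z,y)\mu_\vartheta(dz),$$
$$f^\flat(x,y)=\mathbf 1_{\mathcal C}(x)\Big[f^\circ(x,y)-\int f^\circ(x,z)P_\vartheta^h(x,dz)\Big],$$
$$\rho(f)=E_\vartheta[\mathbf 1_{\mathcal C}(X(0))f^\circ(X(0),X(h))].$$
The function $f^\flat$ is conditionally unbiased, and $\int f^\flat(x,y)\mu_\vartheta(dx)=-\rho(f)$ for every $y$. Let
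$$r=h^{2/5},\qquad\chi(x,y)=\mathbf 1\{|y-x|\le r\},\qquad g(x,y)=b(x)'\sigma(x)^{-1}(y-x)\chi(x,y).$$
Then
$$\psi(\cdot,\cdot;\vartheta)=g^\flat-\frac{\rho(g)}{\rho(\chi)}\chi^\flat$$
is doubly centered. We show next that $\rho(\chi)$ is bounded away from zero for small $h$. Part (I.) then gives the boundedness and smoothness required of $\psi$.

*(III.) Small lags.* The following estimates, as $h\to0$, are uniform in $x\in\mathcal C$, in $\vartheta$, and in the true parameter. Started at $x$, the process leaves the ball of radius $r$ before time $h$ with probability $O(h^k)$ for every $k$, by the exponential martingale inequality. Stopping at that exit and using the local Lipschitz condition gives, in $L^2$,
$$g(x,X(h))=b(x)'W(h)+O(h),\qquad\chi(x,X(h))=1+O(h).$$
The density bound gives $g-g^\circ=O(r^2)$ and $\chi-\chi^\circ=O(r)$. Hence $\rho(g)=O(r^2)$, $\rho(\chi)=\mu_\vartheta(\mathcal C)+O(r)$, and
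$$\psi(x,X(h);\vartheta)=b(x)'W(h)+O(h^{4/5})\quad\text{in }L^2.\tag{A.12}$$

Conditional unbiasedness under $\vartheta$ and part (I.) give $E_\theta\psi(X(0),X(h);\vartheta)=\Gamma(\theta,\vartheta)(\theta-\vartheta)$, where
$$\Gamma(\theta,\vartheta)=\int_{\mathcal C}\mu_\theta(dx)\int_0^1E_{\vartheta+s(\theta-\vartheta)}\big[\psi(x,X(h);\vartheta)S_h'\mid X(0)=x\big]\,ds.$$
Differentiating the first identity in (2.2) gives $D(\theta)=-\Gamma(\theta,\theta)$. By Itô's isometry, the exit estimate and Assumption 9 (II.),
$$E[W(h)S_h'\mid X(0)=x]=hb(x)+o(h),\qquad E[|S_h|^2\mid X(0)=x]=O(h).$$
Thus (A.12) yields $\Gamma=h(I_{\mathcal C}(\theta)+o(1))$. This proves Assumption 4 (I.) for small $h_0$.

Finally, (A.12), Itô's isometry and Hölder's inequality give
$$E_\theta|\psi(X(0),X(h);\theta)-S_h|^2\le h\big(C\mu_\theta(\mathcal C^c)^{1-2/\kappa}+o(1)\big),$$
with $C$ independent of $\mathcal C$. Taking $\mathcal C$ large and then $h_0$ small proves (4.1). $\square$

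### Appendix A.5. Proof of Theorem 11

*(I.) Existence.* Fix a small $\eta$ and take $\psi$ as in (4.1). Put $\gamma=\eta^2$, and let $L$ be a power of two in $[T^{1/3},2T^{1/3}]$. Then $\varepsilon L$, $\Delta L$ and $L/\sqrt T$ tend to zero, so Appendix A.1 applies. All estimates below are uniform in $\theta$ and in the contamination.

Let $Z^0=\sum_t\psi_t^0$ and $\Psi^0=\langle Z^0\rangle/L$. Condition on the pilot as in part (V.) of Appendix A.1. In a window without outliers at integer positions, $Z-Z^0=-\sum_t(1-w_t)\psi_t^0$ is a martingale sum. The other windows form a fraction at most $2\varepsilon(L+1)=o(1)$, and in them $E|Z-Z^0|^2\le CL$. By (A.4),
$$\langle E|Z-Z^0|^2\rangle\le(C_0/A+o(1))L.$$
By (A.2) and (A.5), $\Psi(\theta)-\Psi^0$ has variance at most $(C_0/A+o(1))/T$ and mean $o(T^{-1/2})$. Also $E|\Psi^0|^2\le C_0/T$.

Let $\bar\theta$ be the estimator before projection. Taylor's formula, (A.7) and (A.8) now give
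$$\limsup E\min\big(1,\sqrt T\,|\bar\theta-\theta+D(\theta)^{-1}\Psi^0|\big)\le C_0A^{-1/2}.$$
Choose $A$ so that the right side is at most $\eta$.

Let $S^*$ be the integral of $b(X)'dW$ over a window. Martingale sums over nonoverlapping windows are orthogonal, so (4.1) gives
$$E\big|D(\theta)^{-1}\Psi^0+I(\theta)^{-1}\langle S^*\rangle/(Lh)\big|^2\le4\eta^2/T.$$
Moreover, $\langle S^*\rangle/(Lh)=T^{-1}\int_0^T\varphi\,b(X)'dW$ for a deterministic function $\varphi$ with values in $[0,2]$. It equals $n/N=1+O(\gamma)+o(1)$ outside a set of length $(2\gamma+o(1))T$. Its replacement by the constant one therefore costs $O(\eta T^{-1/2})$ in $L^2$.

Letting $\eta\to0$ slowly enough, we obtain estimators with
$$\sqrt T(\bar\theta-\theta)=I(\theta)^{-1}T^{-1/2}S_T+o_P(1),$$
uniformly. Under $\theta_n\to\theta$, mixing and truncation give $T^{-1}\int_0^Tb'b\,ds\to I(\theta)$ in probability. The martingale central limit theorem yields the required limit. At an interior point, the projection is inactive with probability tending to one.

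*(II.) Nonexistence.* If $\varepsilon T^{1/3}\not\to0$, then along a subsequence $\varepsilon^{3/2}\ge cT^{-1/2}$ and $T\varepsilon^2\to\infty$. Apply Proposition 8 on an interior segment. It gives two parameter sequences with a common limit, at distance $c'T^{-1/2}$ for some $c'>0$, whose contaminated laws merge in total variation. No estimator can have the same centered normal limit around both. $\square$
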